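# Exact inertial ranges of the relaxed algorithm with Armijo-type line search for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Li proved weak convergence of a relaxed algorithm for the multiple-sets split feasibility problem with Armijo constant $\mu\in(0,1)$ and inertia at every second step, for inertial factors below $(1-\mu)/(1+\mu)$. We determine how much inertia this algorithm tolerates in the worst case, assuming that the subdifferentials are bounded on bounded sets and that the auxiliary set contains a solution. Without an auxiliary set, the threshold is $2/(\mu(1-\mu))-1$ for $\mu\le1/3$ and $(1-\sqrt{(1-\mu^2)/2})^{-2}-1$ for $\mu\ge1/3$. For general auxiliary sets it is a strictly smaller constant, given by a finite-dimensional minimization. Both thresholds tend to infinity as $\mu\to0$. We also remove the alternation: in both settings we find exactly which constant factors in $[0,1)$ may be used at every step. Sharpness is shown by finite-dimensional examples with piecewise linear constraints and suitably selected subgradients.

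**MSC:** 65K05; 65K10; 47J25

**Keywords:** Multiple-sets split feasibility problem; Inertial relaxed algorithm; Armijo-type line search; Sharp threshold

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [4] asks for a point of
$$S=\{x\in H_1: x\in C_i\ (1\le i\le t),\ Ax\in Q_j\ (1\le j\le r)\}.\tag{1.1}$$
The case $t=r=1$ is the split feasibility problem of [3]. We consider level sets
$$C_i=\{x:c_i(x)\le0\},\qquad Q_j=\{y:q_j(y)\le0\}$$
of continuous convex functions whose subdifferentials are bounded on bounded sets. As in [4, 5], the iterates are kept in a closed convex auxiliary set $\Omega\subset H_1$ with $\Gamma:=S\cap\Omega\ne\emptyset$. These assumptions hold throughout the paper.

Projections onto level sets are expensive. Following Fukushima [7], Yang [18] replaced them by projections onto half-spaces, and Qu and Xiu [12] added an Armijo-type line search that needs no knowledge of $\|A\|$. Inertial methods start each step from
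$$y_n=x_n+\beta_n(x_n-x_{n-1}).\tag{1.2}$$
Inertial relaxed methods for the MSSFP often restrict $\beta_n$ through the size of $\|x_n-x_{n-1}\|$; see [15]. Mu and Peng [11] and Iutzeler and Hendrickx [9] studied *alternated* inertia, in which $\beta_n=0$ for even $n$. Shehu and Gibali [14] applied it to the split feasibility problem, and schemes with other stepsizes or correction steps appear in [13, 16]. For the MSSFP, Chen and Li [5, Theorem 3.1] proved weak convergence of the alternated form of Algorithm 3.1 below when
$$0\le\beta_n<\frac{1-\mu}{1+\mu},\tag{1.3}$$
where $\mu$ is the line search constant. For the value $\mu=0.95$ used in their experiments, this bound is less than $0.026$.

We find the exact range for the same algorithm, and also for its version with inertia at every step. Put $\delta=1-\mu^2$, $h=\sqrt{\delta/2}$, and
$$B_0=\begin{cases}\dfrac{2}{\mu(1-\mu)}-1,&\mu\le1/3,\\[2mm] \dfrac1{(1-h)^2}-1,&\mu\ge1/3,\end{cases}\qquad\quad B_2=1-\mu.\tag{1.4}$$
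A third constant $B_1$ is defined in (2.3). It satisfies $B_2<B_1<B_0$ and $B_1>2\delta/\mu$. For a constant inertial factor $\beta\ge0$, the results are as follows.

1. With alternated inertia and $\Omega=H_1$, weak convergence holds for all problems if and only if $\beta<B_0$ (when $\mu\le1/3$) or $\beta\le B_0$ (when $\mu>1/3$).
2. With alternated inertia and general $\Omega$, it holds if $\beta<B_1$ and can fail if $\beta>B_1$. We do not decide the case $\beta=B_1$.
3. With inertia $\beta<1$ at every step, it holds for all problems if and only if $\beta(1+\beta)\le B(1-\beta)^2$. Here $B=B_0$ for $\Omega=H_1$ and $B=B_2$ for general $\Omega$.

For $\mu=0.95$, the bound (1.3) thus rises above $0.643$. Moreover, every bounded sequence of alternated factors is admissible once $\mu$ is small enough.

The passage from a one-step estimate to convergence follows [9, 14] for alternated inertia and [1, 10] for inertia at every step. In particular, the strict form of the inequality in item 3 has the shape familiar from inertial Krasnosel'skii–Mann iterations. Our contribution is to find the optimal one-step constants and to show that nearly worst steps can be repeated forever on one fixed MSSFP. Reducing a worst case to a finite-dimensional problem is in the spirit of performance estimation [6, 17], and orbits built from roots of unity were used for the heavy-ball method in [8].

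Section 2 collects the tools and studies the constants. Section 3 states the algorithm and proves convergence. Section 4 gives the examples that prove sharpness, and Section 5 concludes.

## 2 Preliminaries

For a nonempty closed convex set $K$, the projection $P_Kx$ is the point of $K$ characterized by
$$\langle x-P_Kx,\,x'-P_Kx\rangle\le0\qquad\forall x'\in K.\tag{2.1}$$

**Lemma 2.1** (Opial; see [2]) *Let $\Gamma\neq\emptyset$. If $\lim\|x_n-p\|$ exists for each $p\in\Gamma$ and every weak sequential cluster point of $\{x_n\}$ lies in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.2** *Let $T$ be bounded and linear, and let $\rho(x)=Tx-P_KTx$. Then*
$$\langle T^*\rho(x),x-x'\rangle\ge\langle\rho(x),\rho(x)-\rho(x')\rangle\qquad\forall x,x'.$$

*Proof* The difference of the two sides is $\langle\rho(x),P_KTx-P_KTx'\rangle$, which is nonnegative by (2.1). □

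**Lemma 2.3** *Let $z,u,b,e\in\mathbb R^\nu$, and suppose that*
$$\begin{pmatrix}\langle b,z\rangle&\langle b,u\rangle\\ \langle e,z\rangle&\langle e,u\rangle\end{pmatrix}$$
*is symmetric and positive definite. Then some symmetric positive definite matrix $M$ satisfies $Mz=b$ and $Mu=e$.*

*Proof* Let $X=[z,u]$ and $Y=[b,e]$, and let $\Pi$ be the orthogonal projector onto $\{z,u\}^\perp$. Take $M=Y(Y^{\mathsf T}X)^{-1}Y^{\mathsf T}+\Pi$. Then $MX=Y$. If $\langle Mx,x\rangle=0$, then $x=Xc$ with $Y^{\mathsf T}Xc=0$, so $x=0$. □

Let $\mathcal D$ be the set of triples $(u,v,e)$ of vectors in $\mathbb R^3$ such that $u\ne0$ and
$$\|e\|\le\mu\|u\|,\qquad\langle e,u\rangle\ge0,\qquad\|u-v\|^2\le\langle e,u-v\rangle.\tag{2.2}$$
These conditions give $\|u-v\|\le\mu\|u\|$, so $v\ne0$. Define
$$F=\|v\|^2+\langle u-e,u-v\rangle,\qquad \hat F=\max\{F,\langle u-e,u\rangle\},$$
$$J=\frac2{\|v\|^2}\Big(F+\frac{\hat F^2}{\langle e,u\rangle}\Big)-1,\qquad B_1=\inf\{J:(u,v,e)\in\mathcal D,\ \langle e,u\rangle>0\}.\tag{2.3}$$

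**Lemma 2.4**

(a) *On $\mathcal D$ we have $2F-\|v\|^2\ge\delta\|u\|^2$ and $2F-\|v\|^2\ge B_2\|v\|^2$. The second inequality is an equality for some triple.*

(b) *The minimum of $J$ over the triples in (2.3) with $v=u-e$ is $B_0$.*

(c) *We have*
$$\max\Big\{\frac{1-h^4}{(1-h)^2}-1,\ \frac{\delta+\sqrt{\delta^2+2\mu\delta}}\mu\Big\}\le B_1<B_0.$$
*In particular, $B_1>2\delta/\mu$ and $B_1>2h>B_2$.*

*Proof* (a) With $d=u-v$,
$$2F-\|v\|^2=\|u\|^2+\|d\|^2-2\langle e,d\rangle\ge\|u\|^2-\|e\|^2\ge\delta\|u\|^2.$$
Put $\chi=1+(1-\mu)^2$. Expanding both sides verifies the identity
$$\begin{aligned}\mu\big(2F-(2-\mu)\|v\|^2\big)={}&\tfrac1\chi\|e-\mu(1-\mu)u-\chi d\|^2+\tfrac1\chi\big(\mu^2\|u\|^2-\|e\|^2\big)\\&+2(1-\mu)\big(\langle e,d\rangle-\|d\|^2\big)+\tfrac{2\mu(1-\mu)}\chi\langle e,u\rangle.\end{aligned}$$
All four terms are nonnegative on $\mathcal D$. They all vanish for $u=(1,0,0)$, $e=(0,\mu,0)$ and $d=\frac\mu\chi(\mu-1,1,0)$.

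(b) Normalize $\|u\|=1$ and put $\kappa=\langle u,v\rangle\in[1-\mu,1)$. Then $F=\hat F=\kappa$ and $\langle e,u\rangle=1-\kappa$. Also $\|v\|^2\le2\kappa-\delta$, with equality when $\|e\|=\mu$. Hence
$$J+1=\frac{2\kappa}{(1-\kappa)\|v\|^2}\ge\frac2{\psi(\kappa)},\qquad\psi(\kappa)=2+\delta-2\kappa-\frac\delta\kappa.\tag{2.4}$$
On $[1-\mu,1)$, the function $\psi$ has the unique maximizer $\kappa_*=\max\{1-\mu,h\}$. We have $h>1-\mu$ exactly when $\mu>1/3$. Finally, $\psi(1-\mu)=\mu(1-\mu)$ and $\psi(h)=2(1-h)^2$.

(c) By (a), $\hat F\ge F>0$. The inequality $((1-h)F-h\langle e,u\rangle)^2\ge0$ gives
$$\begin{aligned}(1-h)^2\Big(F+\frac{F^2}{\langle e,u\rangle}\Big)&\ge(1-h^2)F-h^2\langle e,u\rangle\\&=\tfrac{1-h^4}2\|v\|^2+\tfrac12\|u-e-(1-h^2)v\|^2+\tfrac12\big(\mu^2\|u\|^2-\|e\|^2\big).\end{aligned}$$
This proves the first lower bound.

Next put $\theta=\|u\|^2/\|v\|^2$. From $2F\ge\|v\|^2+\delta\|u\|^2$ and $\langle e,u\rangle\le\mu\|u\|^2$ we get
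$$J\ge\delta\theta+\frac{(1+\delta\theta)^2}{2\mu\theta}.$$
Minimizing over $\theta>0$ gives the second lower bound.

For the upper bound, take a minimizing pair $u,e$ from (b), with $\|u\|=1$, and let $v=u-e+\eta u$ for $0\le\eta\le1-\kappa_*$. This triple lies in $\mathcal D$, and
$$F=\hat F=\kappa_*+\eta\kappa_*+\eta^2,\qquad\|v\|^2=2\kappa_*-\delta+2\eta\kappa_*+\eta^2.$$
The derivative of $\log(J+1)$ at $\eta=0$ is $1+\kappa_*-2\kappa_*/(2\kappa_*-\delta)$. It equals $1+h-1/(1-h)$ if $\kappa_*=h$, and $1+\kappa_*-2/\kappa_*$ if $\kappa_*=1-\mu$. Both numbers are negative, so $B_1<B_0$. □

## 3 The algorithm and convergence analysis

At the point $x_n$, select any $\xi_i^n\in\partial c_i(x_n)$ and $\zeta_j^n\in\partial q_j(Ax_n)$, and set
$$C_i^n=\{x:c_i(x_n)\le\langle\xi_i^n,x_n-x\rangle\},\qquad Q_j^n=\{y:q_j(Ax_n)\le\langle\zeta_j^n,Ax_n-y\rangle\}.$$
These sets contain $C_i$ and $Q_j$, respectively. Given positive weights with $\sum l_i+\sum\lambda_j=1$, let
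$$f_n(x)=\frac12\sum_{i=1}^tl_i\|x-P_{C_i^n}x\|^2+\frac12\sum_{j=1}^r\lambda_j\|Ax-P_{Q_j^n}Ax\|^2.$$
Its gradient is Lipschitz continuous with constant $L=\sum l_i+\|A\|^2\sum\lambda_j$.

**Algorithm 3.1**

*Step 1:* Choose $\gamma>0$, $l,\mu\in(0,1)$, factors $\beta_n\ge0$ and points $x_0,x_1\in H_1$. Set $n=1$.

*Step 2:* Compute $y_n=x_n+\beta_n(x_n-x_{n-1})$.

*Step 3:* Let $\tau_n$ be the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $z_n=P_\Omega(y_n-\tau_n\nabla f_n(y_n))$ satisfies
$$\tau_n\|\nabla f_n(y_n)-\nabla f_n(z_n)\|\le\mu\|y_n-z_n\|.$$

*Step 4:* Compute $x_{n+1}=P_\Omega(y_n-\tau_n\nabla f_n(z_n))$.

*Step 5:* Increase $n$ by one and return to Step 2.

When $\beta_n=0$ for even $n$, this is the algorithm of [5]. Every trial value at most $\mu/L$ passes the test, so $\min\{\gamma,\mu l/L\}\le\tau_n\le\gamma$. We write
$$u_n=y_n-z_n,\quad v_n=y_n-x_{n+1},\quad b_n=\tau_n\nabla f_n(z_n),\quad e_n=\tau_n\nabla f_n(y_n)-b_n,$$
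$$s_n=\sqrt{2\tau_nf_n(z_n)},\qquad G_n=\|v_n\|^2+2\langle b_n,u_n-v_n\rangle+2s_n^2.$$
The index $n$ is dropped when a single step is considered.

**Lemma 3.1** *Each step satisfies (2.2) and*
$$\langle b,u\rangle\le s\sqrt{\langle e,u\rangle},\tag{3.1}$$
$$G\ge2F-\|v\|^2+2s^2\ge\delta\|u\|^2+2s^2,\tag{3.2}$$
*where $F=F(u,v,e)$. For every $p\in\Gamma$,*
$$2\langle v_n,y_n-p\rangle\ge\|v_n\|^2+G_n,\quad\text{that is,}\quad\|x_{n+1}-p\|^2\le\|y_n-p\|^2-G_n.\tag{3.3}$$

*Proof* Define
$$Tx=\big((\sqrt{\tau_nl_i}\,x)_i,(\sqrt{\tau_n\lambda_j}\,Ax)_j\big),\qquad K=\prod_i\sqrt{\tau_nl_i}\,C_i^n\times\prod_j\sqrt{\tau_n\lambda_j}\,Q_j^n.$$
With $\rho$ as in Lemma 2.2, we have $\tau_n\nabla f_n=T^*\rho$, $\|\rho(z)\|=s$, $\rho(p)=0$ and $\|T\|^2\le\gamma L$.

Put $\Delta=\rho(y)-\rho(z)$. Lemma 2.2, applied to the pairs $(z,p)$, $(z,y)$ and $(y,z)$, gives
$$\langle b,z-p\rangle\ge s^2,\qquad\langle b,u\rangle\le\langle\rho(z),\Delta\rangle,\qquad\langle b+e,u\rangle\ge\langle\rho(y),\Delta\rangle.\tag{3.4}$$
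Subtracting the second inequality from the third yields $\|\Delta\|^2\le\langle e,u\rangle$. This proves (3.1) and the second condition in (2.2). The first condition in (2.2) is the line search test.

By (2.1), the vectors $u-e-b$ and $v-b$ are normal to $\Omega$ at $z$ and $x_{n+1}$, respectively. Since $x_{n+1}-z=u-v$,
$$\langle u-e,u-v\rangle\le\langle b,u-v\rangle\le\langle v,u-v\rangle.\tag{3.5}$$
The outer terms give the third condition in (2.2). If $u=0$, then $v=e=0$ and (3.2) is trivial. Otherwise $(u,v,e)$ is isometric to a triple in $\mathcal D$, and (3.2) follows from (3.5) and Lemma 2.4(a).

Finally, $p\in\Omega$ gives
$$\langle v,y-p\rangle=\|v\|^2+\langle v,x_{n+1}-p\rangle\ge\|v\|^2+\langle b,u-v\rangle+\langle b,z-p\rangle.$$
Together with (3.4), this proves (3.3). □

The next lemma uses the term $s_n^2$ to pay for the inertia. This is the main source of the gain over (1.3).

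**Lemma 3.2**

(a) *For every $n$, $G_n\ge B_2\|v_n\|^2$.*

(b) *If $y_n\in\Omega$, then $G_n\ge B_1\|v_n\|^2$.*

(c) *If $\Omega=H_1$, then $G_n\ge B_0\|v_n\|^2$. If also $\mu>1/3$, there is $B'>B_0$ such that $G_n\ge B'\|v_n\|^2$ for all $n$.*

*Proof* We may assume $u\ne0$. Part (a) follows from (3.2) and Lemma 2.4(a).

(b) Testing the two normal vectors against $y\in\Omega$ gives
$$\langle b,u\rangle\ge\langle u-e,u\rangle>0,\qquad\langle b,v\rangle\ge\|v\|^2.$$
Adding the second inequality to the left half of (3.5) gives $\langle b,u\rangle\ge F$. Thus $\langle b,u\rangle\ge\hat F$. By (3.1), $\langle e,u\rangle>0$ and $s^2\ge\hat F^2/\langle e,u\rangle$. Now (3.2) gives $G\ge J\|v\|^2\ge B_1\|v\|^2$.

(c) Here $v=b=u-e$, so the first claim follows from $G\ge J\|v\|^2$ and Lemma 2.4(b).

For the second claim, divide $u,v,e,\rho(z),\Delta$ by $\|u\|$. Put $\kappa=\langle u,v\rangle$ and $V=\|v\|^2$, so that $G+V=2(\kappa+s^2)$. Write $\Delta=a\rho(z)+\Delta'$ with $\Delta'\perp\rho(z)$. By (3.4), $a\ge\kappa/s^2>0$, and hence
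$$\|\Delta'\|^2\le1-\kappa-\kappa^2/s^2.$$
Since $u-v=T^*\Delta=av+T^*\Delta'$, we have $(1+a)v=u-T^*\Delta'$. Taking components orthogonal to $u$ gives
$$V-\kappa^2\le\gamma L\,(1-\kappa-\kappa^2/s^2).\tag{3.6}$$

Suppose that the infimum of $G/V$ over all steps is $B_0$. Along a minimizing sequence, $(\kappa,s^2,V)$ has a finite limit point. This point satisfies (3.6) and
$$\kappa\ge1-\mu,\qquad\kappa^2\le V\le2\kappa-\delta,\qquad s^2(1-\kappa)\ge\kappa^2.$$
Therefore
$$1+B_0=\frac{2(\kappa+s^2)}V\ge\frac2{\psi(\kappa)}\ge1+B_0.$$
Equality forces $\kappa=h$, $V=2\kappa-\delta$ and $s^2=\kappa^2/(1-\kappa)$. Then (3.6) gives $2\kappa-\delta\le\kappa^2$, that is, $h\le1-\mu$. This is false for $\mu>1/3$. □

**Lemma 3.3** *If $x_n\rightharpoonup x^*$, $y_n-x_n\to0$ and $G_n\to0$ along a subsequence, then $x^*\in\Gamma$.*

*Proof* By (3.2) and the lower bound on $\tau_n$, we have $z_n-x_n\to0$ and $f_n(z_n)\to0$ along the subsequence. The subgradients are bounded there, and
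$$c_i(x_n)\le\langle\xi_i^n,x_n-P_{C_i^n}z_n\rangle\le\|\xi_i^n\|\big(\|x_n-z_n\|+\|z_n-P_{C_i^n}z_n\|\big)\to0.$$
Weak lower semicontinuity gives $c_i(x^*)\le0$. The same argument gives $q_j(Ax^*)\le0$. Finally, $x_n\in\Omega$ for $n\ge2$, and $\Omega$ is weakly closed. □

**Theorem 3.1** (Alternated inertia) *Let $\beta_n=0$ for even $n$. Assume one of the following:*

(i) *$\limsup\beta_n<B_1$;*

(ii) *$\Omega=H_1$ and $\limsup\beta_n<B_0$;*

(iii) *$\Omega=H_1$, $\mu>1/3$ and $\limsup\beta_n\le B_0$.*

*Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Gamma$. A tail of $\{x_{2n}\}$ is Fejér monotone with respect to $\Gamma$.*

*Proof* For even $n\ge2$ we have $y_n=x_n\in\Omega$. By Lemma 3.2, in each case there is $\theta\in(0,1)$ such that $\beta_{n+1}\|v_n\|^2\le\theta G_n$ for all large even $n$. For such $n$ we have $y_{n+1}=x_n-(1+\beta_{n+1})v_n$. Two applications of (3.3) give, for $p\in\Gamma$,
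$$\begin{aligned}\|x_{n+2}-p\|^2\le\|y_{n+1}-p\|^2&\le\|x_n-p\|^2-(1+\beta_{n+1})\big(G_n-\beta_{n+1}\|v_n\|^2\big)\\&\le\|x_n-p\|^2-(1-\theta)G_n.\end{aligned}$$
Hence $\|x_{2n}-p\|$ is eventually nonincreasing and $G_{2n}\to0$. By Lemmas 3.3 and 2.1, $x_{2n}\rightharpoonup x^*\in\Gamma$. By Lemma 3.2(a), $x_{2n}-x_{2n+1}=v_{2n}\to0$, so the whole sequence converges weakly to $x^*$. □

**Theorem 3.2** (Inertia at every step) *Let $B=B_2$, or let $\Omega=H_1$ and $B=B_0$. Suppose that $\beta_n=\beta\in[0,1)$ for all $n$ and*
$$\beta(1+\beta)\le B(1-\beta)^2.\tag{3.7}$$
*Then every sequence generated by Algorithm 3.1 converges weakly to a point of $\Gamma$.*

*Proof* The case $\beta=0$ is covered by Theorem 3.1, so let $\beta>0$. Fix $p\in\Gamma$, and put $\varphi_n=\|x_n-p\|^2$ and $d_n=x_n-x_{n-1}$. Then $v_n=\beta d_n-d_{n+1}$, and
$$\|y_n-p\|^2=(1+\beta)\varphi_n-\beta\varphi_{n-1}+\beta(1+\beta)\|d_n\|^2,$$
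$$\|v_n\|^2=\beta\|d_{n+1}-d_n\|^2+(1-\beta)\|d_{n+1}\|^2-\beta(1-\beta)\|d_n\|^2.$$
Set $E_n=\varphi_n-\beta\varphi_{n-1}+B(1-\beta)\|d_n\|^2$. From (3.3), Lemma 3.2 and (3.7) we obtain
$$E_{n+1}\le E_n-B\beta\|d_{n+1}-d_n\|^2.$$
Thus $\varphi_n\le\beta\varphi_{n-1}+E_1$, and $\{x_n\}$ is bounded. It follows that $E_n$ converges and $d_{n+1}-d_n\to0$.

For each fixed $m$, we therefore have $md_n=x_{n+m-1}-x_{n-1}+o(1)$. Hence $\limsup\|d_n\|\le2\sup_n\|x_n\|/m$ for all $m$, and so $d_n\to0$.

Consequently, $\varphi_n-\beta\varphi_{n-1}$ tends to some $c$. Taking upper and lower limits of the bounded sequence $\varphi_n$ shows that $\varphi_n\to c/(1-\beta)$. Also $y_n-x_n\to0$ and $0\le G_n\le\|y_n-p\|^2-\varphi_{n+1}\to0$. Lemmas 3.3 and 2.1 finish the proof. □

## 4 Examples

We now show that these ranges are sharp. Fix $\gamma$, $l$ and $\mu$. The first lemma lets a single MSSFP switch among prescribed quadratic functions $f_n$.

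**Lemma 4.1** *Let $M_1,\dots,M_N$ be symmetric positive definite $\nu\times\nu$ matrices. There is an MSSFP in $H_1=\mathbb R^\nu$ with $t=1$, $r=2\nu N$, piecewise linear constraints and $S=\{0\}$ that has the following property. At any $x_n$ and for any $k$, the subgradients can be selected so that $\gamma\nabla f_n(x)=M_kx$ for all $x$.*

*Proof* List an orthonormal eigenbasis of each matrix, obtaining vectors $g_1,\dots,g_{\nu N}$ with $\sum_jg_jg_j^{\mathsf T}=NI$. For small $\eta>0$, expand $M_k-\eta NI$ in its eigenbasis and add $\eta\sum_jg_jg_j^{\mathsf T}$. This gives
$$M_k=\sum_jw_{kj}g_jg_j^{\mathsf T},\qquad w_{kj}>0.$$
Let $\bar w$ and $\underline w$ be the largest and smallest of the $w_{kj}$, and put $W=\sqrt{\bar w/\underline w-1}$.

Take $c_1\equiv-1$, and let all weights $l_1,\lambda_j$ equal $\lambda=1/(2\nu N+1)$. Let $H_2=\mathbb R^\nu\times\mathbb R$ and $Ax=(\alpha x,0)$, where $\gamma\lambda\alpha^2=\bar w$. Use the constraints
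$$q_j^\pm(y,y')=\pm\langle g_j,y\rangle+W|y'|.$$
Then $S=\{0\}$. At $Ax_n$, select the subgradients $(\pm g_j,\theta_j)$ with $\theta_j=\sqrt{\bar w/w_{kj}-1}\in[0,W]$. The associated half-spaces have boundaries through the origin, and
$$\gamma f_n(x)=\frac12\sum_j\frac{\bar w}{1+\theta_j^2}\langle g_j,x\rangle^2=\frac12\langle M_kx,x\rangle.\qquad\square$$

Next we describe the steps that will be realized. For vectors $y,w,z,e$, put $u=y-z$, $v=y-w$ and
$$\sigma=\langle u-e,z\rangle,\qquad\pi_1=\langle e,z\rangle,\qquad\pi_2=\langle u,z\rangle-\langle v,w\rangle.\tag{4.1}$$
Consider the conditions
$$\|e\|<\mu\|u\|,\qquad\langle e,u\rangle>0,\qquad\sigma\langle e,u\rangle>\pi_1^2;\tag{4.2}$$
$$\langle u-e,u-v\rangle<\pi_1-\pi_2<\langle v,u-v\rangle;\tag{4.3}$$
$$\pi_1>\langle u-e,u\rangle,\qquad\pi_2>\|v\|^2.\tag{4.4}$$
We say that the pair $(y,w)$ has

- *type 0* if some $z,e$ satisfy (4.2), $v=u-e$ and $\pi_1=\langle u,v\rangle$;
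- *type 1* if some $z,e$ satisfy (4.2)–(4.4);
- *type 2* if some $z,e$ satisfy (4.2) and (4.3).

Type 1 implies type 2. All types are preserved by orthogonal maps and positive scalings. The conditions for types 1 and 2 are open.

**Lemma 4.2** *Let $k\in\{0,1,2\}$ and $(1+B_k)/2<\Lambda_0\le\Lambda_1$. There is $R$ such that $(y,y-v)$ has type $k$ whenever $y,v\in\mathbb R^4$, $v\ne0$, and*
$$\Lambda_0\le\frac{\langle y,v\rangle}{\|v\|^2}\le\Lambda_1,\qquad\|y\|\ge R\|v\|.$$

*Proof* We first find model vectors $u,v,e\in\mathbb R^3$ and numbers $\sigma,\pi_1,\pi_2$ that satisfy the conditions of type $k$, for now without (4.1), and also
$$\|v\|^2+\sigma+\pi_1-\pi_2<\Lambda_0\|v\|^2.\tag{4.5}$$
Below, $\eta>0$ is small.

For $k=0$, perturb a minimizer from Lemma 2.4(b) so that $\|e\|<\mu\|u\|$ and $u,e$ are linearly independent, keeping $v=u-e$. Take $\pi_1=\langle u,v\rangle$, $\pi_2=\|v\|^2$ and $\sigma=\pi_1^2/\langle e,u\rangle+\eta$.

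For $k=1,2$, note that the linearly independent triples satisfying (2.2) strictly are dense in $\mathcal D$. Indeed, the third condition says that $u-v$ lies in the ball with diameter $[0,e]$, and we only need density near triples with $e\neq0$. Shrink $e$ and $u-v$ by a common factor, move $u-v$ toward the center of the ball, and then perturb slightly, tilting $e$ toward $u$.

For $k=1$, choose such a triple with $J$ close to $B_1$, and put $\pi_1=\hat F+2\eta$. For $k=2$, choose one close to the equality case in Lemma 2.4(a), and put $\pi_1=0$. In both cases define $\pi_2$ and $\sigma$ by
$$\pi_1-\pi_2=\langle u-e,u-v\rangle+\eta,\qquad\sigma=\pi_1^2/\langle e,u\rangle+\eta.$$
Then (4.2) and (4.3) hold. For $k=1$ we have $\pi_2=\|v\|^2+\hat F-F+\eta$, so (4.4) holds too. In all three cases the left side of (4.5) is as close as we wish to $\frac12(1+B_k)\|v\|^2$. This gives (4.5).

Given $\Lambda\in[\Lambda_0,\Lambda_1]$, increase $\sigma$ until the left side of (4.5) equals $\Lambda\|v\|^2$. All conditions of type $k$ persist. Solve
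$$\langle e,z'\rangle=\pi_1,\qquad\langle u,z'\rangle=\sigma+\pi_1,\qquad\langle v,z'\rangle=\sigma+\pi_1-\pi_2-\langle v,u-v\rangle$$
for $z'\in\mathbb R^3$. For $k=1,2$ this is possible by independence. For $k=0$, the third equation follows from the first two. The solution can be chosen bounded uniformly in $\Lambda$.

Set $z=(z',a)\in\mathbb R^4$, $y=z+u$ and $w=y-v$. Then (4.1) holds and $\langle y,v\rangle=\Lambda\|v\|^2$. As $a$ varies, $\|y\|/\|v\|$ takes every value above some $R$ independent of $\Lambda$. An orthogonal map and a scaling carry this model to any pair in the statement. □

**Lemma 4.3** *Let $\{\beta_n\}$ be nonnegative with period $N\ge3$. Let $\{x_n\}_{n\ge0}\subset\mathbb R^4$ be a nonzero sequence with $x_{n+N}=\vartheta x_n$, where $\vartheta>1$, and define $y_n$ by (1.2). Assume one of the following:*

(a) *every pair $(y_n,x_{n+1})$ has type 0;*

(b) *the pair $(y_n,x_{n+1})$ has type 1 when $\beta_n=0$, and type 2 when $\beta_n>0$.*

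*Then Algorithm 3.1 with these factors generates an unbounded sequence on some finite-dimensional MSSFP with $\Gamma=\{0\}$. In case (a), $\Omega=H_1$. In case (b), $\Omega$ is a polyhedral cone.*

*Proof* Choose the vectors $z_n,e_n$ that certify the types so that they too are multiplied by $\vartheta$ after $N$ steps. For $1\le n\le N$, we seek a symmetric positive definite $M_n$ with
$$P_\Omega(y_n-M_ny_n)=z_n,\qquad P_\Omega(y_n-M_nz_n)=x_{n+1},\qquad M_n(y_n-z_n)=e_n.\tag{4.6}$$
Since $\Omega$ will be a cone, (4.6) then holds for all $n$ with $M_{n+N}=M_n$. Apply Lemma 4.1 to these matrices. By (4.2), the line search accepts $\tau_n=\gamma$ at every step, so the algorithm follows the prescribed unbounded sequence.

(a) By (4.1) and (4.2), Lemma 2.3 applies with $b=v$. It gives $M_nz=v$ and $M_nu=e$. Hence $M_ny=u$, and (4.6) holds with $\Omega=H_1$.

(b) Adjoin $2N$ orthonormal coordinate vectors $\epsilon_n,\epsilon_n'$, indexed modulo $N$. Replace $x_n$ by $x_n+\eta\vartheta^{n/N}\epsilon_n$ and $z_n$ by $z_n+\eta\vartheta^{n/N}\epsilon_n'$, and recompute $y_n$ and the numbers (4.1). For small $\eta>0$ the strict inequalities persist. The vectors $x_1,\dots,x_N,z_1,\dots,z_N$ are now linearly independent. Let $\Omega$ be the convex cone they generate. Every $x_n$ and $z_n$ is a positive multiple of a generator, and we identify it with that generator.

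Fix $n$ and write $w=x_{n+1}$. Choose $b$ with
$$\langle b,z\rangle=\sigma,\qquad\langle b,y\rangle=\sigma+\pi_1,\qquad\langle b,w\rangle=\sigma+\pi_1-\pi_2.$$
Then $\langle b,u\rangle=\pi_1$ and $\langle b,v\rangle=\pi_2$. By independence, we can also make $\langle b,g\rangle$ arbitrarily large for all generators $g$ other than $z$, $w$ and, if $\beta_n=0$, $y=x_n$. When $\beta_n>0$ this includes $x_n$ and $x_{n-1}$. Indeed, $y=(1+\beta_n)x_n-\beta_nx_{n-1}$, so both inner products can be increased while $\langle b,y\rangle$ stays fixed.

By (4.1),
$$\langle u-e-b,z\rangle=0,\qquad\langle v-b,w\rangle=0.$$
By (4.3),
$$\langle u-e-b,w\rangle=\langle u-e-b,u-v\rangle<0,\qquad\langle v-b,z\rangle=\langle v-b,v-u\rangle<0.$$
If $\beta_n=0$, then (4.4) gives
$$\langle u-e-b,y\rangle=\langle u-e,u\rangle-\pi_1<0,\qquad\langle v-b,y\rangle=\|v\|^2-\pi_2<0.$$
Both vectors have negative inner products with all remaining generators, by the choice of $b$. Thus $u-e-b$ and $v-b$ are normal to $\Omega$ at $z$ and $w$, respectively. By (2.1),
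$$P_\Omega(y-b-e)=z,\qquad P_\Omega(y-b)=w.$$
Lemma 2.3 supplies $M_n$ with $M_nz=b$ and $M_nu=e$, which proves (4.6). □

In the following examples, planar vectors are regarded as vectors of $\mathbb R^4$.

**Example 4.1** (Alternated inertia above the threshold) Let $k\in\{0,1\}$ and $\beta>B_k$. Put $\beta_n=\beta$ for odd $n$ and $\beta_n=0$ for even $n$. Choose $\Lambda$ with $1+B_k<2\Lambda<1+\beta$, and take $R$ from Lemma 4.2 with $\Lambda_0=\Lambda_1=\Lambda$.

Fix $x_0\ne0$ in the plane. The equation $\langle x_0,v_0\rangle=\Lambda\|v_0\|^2$ describes a circle through the origin, so it has a solution $v_0\ne0$ with $R\|v_0\|\le\|x_0\|$. Put $x_1=x_0-v_0$. Then $y_1=x_0-(1+\beta)v_0$ satisfies
$$\|y_1\|^2=\|x_0\|^2+(1+\beta)(1+\beta-2\Lambda)\|v_0\|^2>\|x_0\|^2.$$
Choose $v_1\ne0$ with $\langle y_1,v_1\rangle=\Lambda\|v_1\|^2$. Take it so small that $R\|v_1\|\le\|y_1\|$ and that $x_2=y_1-v_1$ satisfies $\varrho:=\|x_2\|/\|x_0\|>1$.

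Let $U$ be the reflection of the plane with $x_2=\varrho Ux_0$, and define $x_{n+2}=\varrho Ux_n$ for all $n\ge0$. Then $x_{n+4}=\varrho^2x_n$. Each pair $(y_n,x_{n+1})$ is similar to $(x_0,x_1)$ or $(y_1,x_2)$, and so has type $k$. Lemma 4.3 gives an unbounded run. It uses $\Omega=H_1=\mathbb R^4$ if $k=0$, and a polyhedral cone $\Omega\subset\mathbb R^{12}$ if $k=1$.

**Example 4.2** (The endpoint for $\mu\le1/3$) Use alternated inertia with $\beta=B_0$. Take $\Omega=H_1=H_2=\mathbb R$, $c_1\equiv-1$, $q_1(y)=|y|$, $l_1=\lambda_1=1/2$, and $A>0$ with $\gamma A^2=2\mu$. If $x_n>0$, then $\gamma\nabla f_n(x)=\mu\max\{x,0\}$.

For even $n$ with $x_n>0$, the line search accepts $\gamma$, and
$$x_{n+1}=(1-\mu(1-\mu))x_n>0,\qquad y_{n+1}=-x_n.$$
Since $\nabla f_{n+1}(y_{n+1})=0$, we get $x_{n+2}=-x_n$. The case $x_n<0$ is symmetric. Starting from $x_0=x_1=1$ gives $x_2=1-\mu+\mu^2\neq0$, so the sequence does not converge.

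**Example 4.3** (Inertia at every step above the threshold) Let $k\in\{0,2\}$, and let $\beta_n=\beta\in(0,1)$ with $\beta(1+\beta)>B_k(1-\beta)^2$. Identify the plane with $\mathbb C$ and put $x_n=\omega^n$. For $v_n=y_n-x_{n+1}$,
$$\frac{y_n}{v_n}=\Phi(\omega):=\frac{(1+\beta)\omega-\beta}{(1-\omega)(\omega-\beta)}=\frac1{1-\beta}\Big(\frac1{1-\omega}+\frac{\beta^2}{\omega-\beta}\Big).$$
Thus $\langle y_n,v_n\rangle/\|v_n\|^2=\operatorname{Re}\Phi(\omega)$ and $\|y_n\|/\|v_n\|=|\Phi(\omega)|$.

For $\omega=\exp(2\pi\mathrm i/N)$ we have $\operatorname{Re}(1-\omega)^{-1}=1/2$. As $N\to\infty$, it follows that $|\Phi(\omega)|\to\infty$ and
$$\operatorname{Re}\Phi(\omega)\to\frac12\Big(1+\frac{\beta(1+\beta)}{(1-\beta)^2}\Big)>\frac{1+B_k}2.$$
In Lemma 4.2, choose an interval $[\Lambda_0,\Lambda_1]$ with this limit in its interior. Fix $N$ so large that the hypotheses of that lemma hold strictly. They still hold for $\omega=\varrho\exp(2\pi\mathrm i/N)$ with $\varrho>1$ close to $1$. All pairs then have type $k$, and $x_{n+N}=\varrho^Nx_n$. Lemma 4.3 gives an unbounded run, with $\Omega=H_1$ if $k=0$.

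Combining these examples with Theorems 3.1 and 3.2 gives the classification. Here "always converges" means weak convergence for all problems satisfying the standing assumptions, all weights, all starting points and all selections of subgradients.

**Theorem 4.1** *Fix $\gamma>0$ and $l,\mu\in(0,1)$.*

(i) *With alternated constant inertia $\beta\ge0$ and $\Omega=H_1$, Algorithm 3.1 always converges if and only if either $\beta<B_0$, or $\beta=B_0$ and $\mu>1/3$.*

(ii) *With alternated constant inertia $\beta\ge0$ and general $\Omega$, it always converges if $\beta<B_1$, and it does not always converge if $\beta>B_1$.*

(iii) *With constant inertia $\beta\in[0,1)$ at every step, it always converges if and only if (3.7) holds. Here $B=B_0$ for the class $\Omega=H_1$, and $B=B_2$ for general $\Omega$.*

The largest $\beta\in[0,1)$ satisfying (3.7) is $2B/(1+2B+\sqrt{1+8B})$. Table 1 compares the thresholds with (1.3).

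**Table 1** Inertial thresholds, truncated to three decimals. The third column gives the lower bound for $B_1$ from Lemma 2.4(c).

| $\mu$ | Bound (1.3) | Alternated, general $\Omega$ | Alternated, $\Omega=H_1$ | Every step, general $\Omega$ | Every step, $\Omega=H_1$ |
|---|---|---|---|---|---|
| 0.1 | 0.818 | ≥ 20.754 | 21.222 | 0.317 | 0.751 |
| 0.5 | 0.333 | ≥ 4.719 | 5.655 | 0.236 | 0.591 |
| 0.95 | 0.025 | ≥ 0.643 | 0.647 | 0.043 | 0.270 |

## 5 Conclusions

We have replaced the inertial bound of Chen and Li by the exact threshold, without changing their algorithm or strengthening their assumptions. We have also found the exact range of constant factors in $[0,1)$ when the alternation is dropped. Allowing an auxiliary set strictly lowers both thresholds. With inertia at every step and $\Omega=H_1$, any factor below $1$ is admissible for small $\mu$, whereas for general $\Omega$ the threshold stays below $1/3$.

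These are worst-case statements about convergence, and they make no claim about speed. The examples use nonsmooth constraints, so smaller classes of problems may allow more inertia. The endpoint $\beta=B_1$ in Theorem 4.1(ii) remains open.
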